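# Monotone Hazard Rates in Deconvolution Problems: Confidence Intervals and Christoffel Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifetimes with a monotone hazard rate $\lambda$ are observed with additive errors. They may be independent, or associated with a known bound on the sum of their covariances. The error law is known or is estimated from a second sample. We study a confidence band that has no bandwidth and is valid for every error law and every hazard rate with the given direction of monotonicity.

The main result concerns supersmooth errors of order $\gamma>1$ with finite mean, such as Gaussian errors, and a true hazard rate that is eventually constant and bounded away from $0$ and $\infty$. The length of the band at a point is then at most a penalized Christoffel function of the measure $|d\lambda|$. The same function bounds the length of every valid interval from below, even for independent data. The two bounds agree up to a factor $1+\varepsilon$ and a change of $n$ into $n^{1+\varepsilon}$. Under regularity conditions this gives the exact constant where $\lambda$ varies and the exact exponent where it is flat. At the continuity points of a positive hazard rate with finitely many steps, the length is $O_P(n^{-1/2})$ for every error law. The main tool is a Chebyshev–Markov–Stieltjes inequality for hazard rates.

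## 1. Introduction

Reliability theory describes aging through the hazard rate $\lambda=f/S$, where $f$ is the density of a lifetime and $S=1-F$ is its survival function. There are two basic classes.

- An *increasing hazard rate* (IHR) describes wear.
- A *decreasing hazard rate* (DHR) describes burn-in.

We ask how accurately a monotone hazard rate can be determined in the *convolution model*
$$Y_i=X_i+e_i,\qquad i=1,\dots,n.$$
The errors are i.i.d. with law $r$ and independent of the lifetimes $X_i\ge0$. The lifetimes may be *associated*: any two coordinatewise nondecreasing square-integrable functions of finitely many of them have nonnegative covariance (Esary, Proschan and Walkup, 1967).

Comte, Samson and Stirnemann (2018) estimated hazard rates under censoring and measurement error. Masry (2003) treated density deconvolution for associated data. Benjrada (2025) considered the kernel hazard rate estimator for associated data and ordinary smooth errors. That paper left three cases open: supersmooth errors, errors whose characteristic function has zeros, and errors known only through a sample.

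For Gaussian errors, minimax rates over smoothness classes are logarithmic (Fan, 1991), and under compact support the scale $\log\log n/\log n$ appears (Meister, 2007; Wu and Yang, 2020). Shape constraints in deconvolution were studied by Carroll, Delaigle and Hall (2011), Benjrada, Durot and Lando (2026), and Anevski (2026). In regression without measurement error, monotonicity allows confidence intervals that adapt to the individual function (Dümbgen, 2003; Cai, Low and Xia, 2013). We know of no corresponding description for a hazard rate observed with error.

This paper gives one. Take Gaussian errors of any fixed variance, and a true monotone hazard rate that is eventually constant and bounded away from $0$ and $\infty$. The shortest interval for $\lambda(x)$ that is valid over the whole IHR class, or the whole DHR class, then has the following length.

| True hazard rate | Point | Length |
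|---|---|---|
| $C^1$ with $\lambda'\ne0$ on $(a,b)$, constant on either side | $a<x<b$ | $(2\pi+o(1))\lvert\lambda'(x)\rvert\sqrt{(x-a)(b-x)}\,\dfrac{\log\log n}{\log n}$ |
| The same | $x\notin[a,b]$ | $n^{-(g+o(1))/\log\log n}$, with $g=\operatorname{arccosh}\dfrac{\lvert 2x-a-b\rvert}{b-a}$ |
| Pure jumps of size $j^{-2}$ at $j^{-p}$, $j\ge1$ | Not a jump | $n^{-p/(2p+1)+o(1)}$ |
| Finitely many steps | Not a jump | $O_P(n^{-1/2})$ |

One band attains all four lengths. The first three are instances of a single formula, Theorem 2. The fourth holds for every error law.

The band inverts a goodness-of-fit test, as in Hengartner and Stark (1995) and Ignatiadis and Wager (2022). What is new is the evaluation of its length and the matching lower bound. The classical Chebyshev–Markov–Stieltjes inequalities say that finitely many moments determine a distribution function to within a Christoffel function (Karlin and Studden, 1966). The recovery of sparse positive measures rests on the same use of nonnegative interpolants (de Castro and Gamboa, 2012). Moment problems under aging or log-concavity constraints were studied by Barlow and Marshall (1964) and Eskenazis, Nayar and Tkocz (2018).

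The difficulty here is that the moments of $X$ are nonlinear in $d\lambda$. We linearize them exactly, which introduces an unknown, nonsmooth weight. We then control the effect of that weight uniformly in the degree, using the Dixon–Anderson distribution (Anderson, 1991).

The paper is organized as follows.

- **Section 2** defines the band and states the assumptions.
- **Section 3** gives the main results.
- **Section 4** lists open questions.
- **Section 5** contains the proofs.

## 2. Estimates and Assumptions

### 2.1. Estimation

A hazard rate is a right-continuous function $\lambda:(0,\infty)\to[0,\infty)$ such that $\Lambda(y)=\int_0^y\lambda$ is finite and tends to infinity. We put $\Lambda=0$ on $(-\infty,0]$, so that $S=e^{-\Lambda}$ on $\mathbb R$. Throughout, $\mathcal H$ is either the class of all nondecreasing hazard rates or the class of all nonincreasing ones. The true hazard rate is $\lambda\in\mathcal H$, and objects attached to another member $\tilde\lambda$ carry a tilde.

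Let $\kappa(y)=\frac12e^{-|y|}$. For distribution functions $G,\tilde G$, put
$$d(G,\tilde G)=\|\kappa*(G-\tilde G)\|_\infty .$$
Let $G_n$ be the empirical distribution function of the $Y_i$. Put $r_n=r$ if $r$ is known. Otherwise, let $r_n$ be the empirical law of $n$ i.i.d. draws from $r$. For $0<\alpha<1/2$, and with $v$ as in (H1) below, define
$$\mathcal S_n=\left\{\tilde\lambda\in\mathcal H:\ d(G_n,\tilde F*r_n)\le \frac{c_\alpha}{\sqrt n}\right\},\qquad c_\alpha=\frac{8+\sqrt v}{\alpha}.$$
The band is
$$I_n(x)=\Big[\inf_{\tilde\lambda\in\mathcal S_n}\tilde\lambda(x),\ \sup_{\tilde\lambda\in\mathcal S_n}\tilde\lambda(x)\Big],\qquad x>0.$$
Its length $|I_n(x)|$ is taken to be $0$ if $\mathcal S_n$ is empty.

### 2.2. Assumptions and Notation

**(H1) Dependence.** Either the $X_i$ are i.i.d., in which case we put $v=0$, or they are strictly stationary, square-integrable and associated, with $\sum_{j\in\mathbb Z}\operatorname{Cov}(X_0,X_j)\le v$ for a known $v$.

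**(H2) Supersmooth errors.** We have $\mathbb E|e_1|<\infty$, and for some $\gamma>1$ and positive constants $c_i$ the characteristic function of $r$ satisfies
$$c_1e^{-c_2|t|^\gamma}\le|\phi_r(t)|\le c_3e^{-c_4|t|^\gamma},\qquad t\in\mathbb R.$$

**(H3) The true hazard rate levels off.** The function $\lambda$ lies between two positive constants and is constant on $[b_0,\infty)$ for some $b_0$.

Put $\theta=1-1/\gamma$ under (H2). When nothing is assumed about the errors, put $\theta=1$. Let $\mu=|d\lambda|$ on $(0,\infty)$. For a real polynomial $Q(y)=\sum_jq_jy^j$, let
$$\|Q\|^2=\sum_jq_j^2\,(j!)^{2\theta}.$$
Under (H3), the *Christoffel function* of $\mu$ and its *penalized* version are
$$\mathcal C_k(x)=\inf_{\substack{Q(x)=1\\ \deg Q\le k}}\int Q^2d\mu,\qquad W(x,\delta)=\inf_{Q(x)=1}\left\{\int Q^2d\mu+\delta\|Q\|^2\right\}.$$

An interval $J_n$, computed from $Y_1,\dots,Y_n$ and $r$, is called *valid* if it covers $\tilde\lambda(x)$ with probability at least $1-\alpha$ whenever the lifetimes are i.i.d. with hazard rate $\tilde\lambda\in\mathcal H$. A sequence $\ell_n$ is a *lower bound at $\lambda$* if every sequence of valid intervals satisfies
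$$\liminf_{n\to\infty}\mathbb P(|J_n|\ge\ell_n)\ge1-2\alpha$$
when the lifetimes are i.i.d. with hazard rate $\lambda$.

### 2.3. Comments on hypotheses

Assumption (H2) covers Gaussian errors, for which $\theta=1/2$, and stable errors of index larger than one. Assumption (H3) describes burn-in followed by a constant failure rate, or aging followed by a plateau. It requires no smoothness and concerns only the true hazard rate. The band does not use it, and the competing hazard rates in $\mathcal S_n$ may be unbounded or may vary forever.

**Proposition 1.** *Under (H1), for every error law, every $\lambda\in\mathcal H$ and every $n$, with probability at least $1-\alpha$ we have $\lambda(x)\in I_n(x)$ for all $x>0$.*

## 3. Main Results

From now on, $x>0$ is fixed.

### 3.1. The Shortest Confidence Interval

**Theorem 2.** *Assume (H1)–(H3), and let $0<\varepsilon<1/2$.*

*(a) With probability tending to one,*
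$$|I_n(x)|\le(1+\varepsilon)\,W(x,n^{-1/2+\varepsilon}).$$

*(b) The sequence $(1-\varepsilon)\,W(x,n^{-1/2-\varepsilon})$ is a lower bound at $\lambda$.*

*Without (H2), part (a) holds for every error law, with $\theta=1$.*

The upper bound allows association and an estimated error law, whereas the lower bound holds for independent data and a known error law. At this level of precision, neither complication has a cost.

For a compact set $E$, let $\omega_E$ be the density of its equilibrium measure, and let $g_E$ be the Green function of its complement with pole at infinity.

**Corollary 3.** *Assume (H3) and fix $s>0$. In (i) and (ii), suppose that $E=\operatorname{supp}\mu$ is a finite union of nondegenerate intervals and that $\lambda'\ne0$ almost everywhere on $E$.*

*(i) If $\lambda$ is $C^1$ near $x$ and $\lambda'(x)\ne0$, then*
$$W(x,n^{-s})\sim\frac{2\theta}{s}\,\frac{|\lambda'(x)|}{\omega_E(x)}\,\frac{\log\log n}{\log n}.$$

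*(ii) If $x\notin E$, then*
$$\log W(x,n^{-s})\sim-\frac{s\,g_E(x)}{\theta}\,\frac{\log n}{\log\log n}.$$

*(iii) If $\mu$ consists of masses $j^{-2}$ at the points $j^{-p}$, $j\ge1$, where $p>0$, and $x$ is none of these points, then*
$$W(x,n^{-s})=n^{-sp/(p+\theta)+o(1)}.$$

*Under (H1) and (H2), setting $s=1/2$ therefore gives the optimal constant in (i) and the optimal exponents in (ii) and (iii).*

The factor $\omega_E(x)$ shows that the accuracy at $x$ depends on the whole set where aging occurs, including parts far from $x$.

### 3.2. Step Hazard Rates and General Hazard Rates

**Theorem 4.** *Assume (H1), and let the error law be arbitrary. If $\lambda\in\mathcal H$ is a positive step function with finitely many jumps and is continuous at $x$, then $|I_n(x)|=O_P(n^{-1/2})$.*

The number and positions of the jumps are unknown, and $\phi_r$ may vanish outside a neighbourhood of zero.

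Without (H3) we obtain orders of magnitude. Put $h_n=(\log n)^{-(1-\theta/2)}$. This is $(\log n)^{-3/4}$ for Gaussian errors and $(\log n)^{-1/2}$ for an arbitrary error law.

**Theorem 5.** *Assume (H1) and let $\lambda\in\mathcal H$.*

*(a) If $\lambda$ is Lipschitz near $x$, then $|I_n(x)|=O_P(h_n)$. If $\lambda$ is constant near $x$, then $|I_n(x)|=O_P(e^{-c/h_n})$ for some $c>0$.*

*(b) Assume also (H2), that $\lambda$ lies between two positive constants, and that $\mu(dy)\ge c_0e^{-C_0y}dy$ on $(y_0,\infty)$, where $c_0>0$ and $y_0\ge0$. Then $e^{-C/h_n}$ is a lower bound at $\lambda$ for some $C$. If $y_0<x$, then so is $c\,h_n$ for some $c>0$.*

## 4. Future Directions

Theorem 5 does not give exact constants for hazard rates that never level off, and its lower bounds exclude unbounded hazard rates such as the Weibull and Gompertz ones. Optimality for errors of order $\gamma\le1$, including Cauchy errors, is not addressed. Finally, the band is defined by an infinite-dimensional optimization problem, for which we give no algorithm.

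## 5. Proofs and Auxiliary Results

### 5.1. Preliminaries

Constants $c,C>0$ do not depend on $n$ and may change from line to line. Under (H3) we take $b_0\ge x$ and put $B=2b_0$. Write
$$N=\log n,\qquad R=N^\theta,\qquad K=\lceil N/(\theta\log N)\rceil ,$$
except that $R$ is a free parameter in Section 5.3. Then
$$C^K=n^{o(1)},\qquad R^K=n^{1+o(1)},\qquad K^{\theta K}=n^{1+o(1)}.\tag{1}$$
By the Cauchy–Schwarz inequality, for fixed $b$ and all $k\ge1$,
$$\sum_{j\ge k}|q_j|b^j\le C^kk^{-\theta k}\|Q\|.\tag{2}$$

For a polynomial $Q$ of degree at most $k$ and an interval $J$, write $\|Q\|_J=\sup_J|Q|$. We use the inequalities of Markov, Nikolskii and Bernstein–Walsh:
$$\|Q'\|_J\le\frac{2k^2}{|J|}\|Q\|_J,\qquad \|Q\|_J^2\le\frac{(k+1)^2}{|J|}\int_JQ^2,\qquad |Q(z)|\le e^{kg_J(z)}\|Q\|_J .$$
Here $g_J(z)\le C\sqrt{\operatorname{dist}(z,J)/|J|}$. In particular, for fixed $J$ the coefficients of $Q$ are at most $C^k\|Q\|_J$. The leading coefficient is written $\operatorname{lc}(Q)$.

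**Proof of Proposition 1.** For $n$ independent variables, not necessarily identically distributed, symmetrization and Doob's inequality bound the expected sup norm of the centered empirical distribution function by $4/\sqrt n$.

In the associated case, let $F_n$ and $\phi_n$ be the empirical distribution function and characteristic function of the $X_i$, and let $\phi=\mathbb E\phi_n$. Conditioning on the $X_i$ gives $\mathbb E\|G_n-F_n*r\|_\infty\le4/\sqrt n$. Newman's (1980) inequality
$$|\operatorname{Cov}(h(X_i),h(X_j))|\le\|h'\|_\infty^2\operatorname{Cov}(X_i,X_j),$$
applied to sines and cosines, gives $\mathbb E|\phi_n(t)-\phi(t)|\le|t|\sqrt{2v/n}$. Hence
$$\mathbb E\,d(F_n,F)\le\frac1{2\pi}\int\frac{\mathbb E|\phi_n(t)-\phi(t)|}{|t|(1+t^2)}\,dt\le\sqrt{v/n}.$$

Let $D_n$ be the sum of $d(G_n,F*r)$ and the Kolmogorov distance between $r_n$ and $r$. In both cases of (H1), $\mathbb ED_n\le(8+\sqrt v)/\sqrt n$. If $D_n\le c_\alpha/\sqrt n$, then $\lambda\in\mathcal S_n$. Markov's inequality finishes the proof. ∎

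Define
$$\mathcal B(\eta)=\{\tilde\lambda\in\mathcal H:d(\tilde F*r,F*r)\le\eta\},\qquad \Omega(\eta)=\operatorname{diam}\{\tilde\lambda(x):\tilde\lambda\in\mathcal B(\eta)\}.$$
The triangle inequality gives
$$|I_n(x)|\le\Omega(c_\alpha/\sqrt n+D_n).\tag{3}$$
In particular, $|I_n(x)|\le\Omega(N/\sqrt n)$ with probability tending to one.

**Lemma 6.** *(i) Let $q$ be integrable, with Fourier transform supported in $[-T,T]$, and let $\tilde\lambda\in\mathcal B(\eta)$. For every error law there are $T_0,C>0$ such that*
$$\Big|\int q\,(S-\tilde S)\Big|\le C\eta\|q\|_1\qquad\text{if }T\le T_0.$$
*Under (H2), this holds for all $T$ with $C$ replaced by $Ce^{CT^\gamma}$.*

*(ii) Under (H3), for every error law and every $b>0$, we have $\sup_{\tilde\lambda\in\mathcal B(\eta)}\int_0^b|\tilde\lambda-\lambda|\to0$ as $\eta\to0$.*

*Proof.* (i) Let $\zeta$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. If $\phi_r$ has no zero on $[-2T,2T]$, Wiener's lemma shows that $\zeta(t/T)(1+t^2)/\phi_r(t)$ is the transform of an integrable function $k_T$. Then
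$$\int q\,(S-\tilde S)=\int q\cdot\big(k_T*\kappa*r*(S-\tilde S)\big),$$
which has modulus at most $\eta\|q\|_1\|k_T\|_1$. For a general error law, use this with a small fixed $T_0$. Under (H2), $\phi_r'$ is bounded. For $T\ge1$, the $H^1$ norm of the transform of $k_T$, and hence $\|k_T\|_1$, is then at most $Ce^{CT^\gamma}$.

(ii) Let $\lambda_j\in\mathcal B(\eta_j)$ with $\eta_j\to0$. The characteristic functions of $F_j$ converge to that of $F$ near zero. So $(F_j)$ is tight, and each limit point has the same moments as $F$. Since $F$ has an exponential tail, $F_j\to F$ weakly, and therefore $\Lambda_j\to\Lambda$ pointwise. Convexity or concavity gives $\lambda_j\to\lambda$ almost everywhere, and Scheffé's lemma applies. ∎

The next lemma gives an elementary instance of the fast decreasing polynomials of Ivanov and Totik (1990). For odd $l$, put
$$U_l(s)=\frac{\sin(l\arcsin s)}{ls}.$$
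This is an even polynomial of degree $l-1$ with all its zeros in $[-1,1]$. On that interval,
$$1-l^2s^2\le U_l(s),\qquad |U_l(s)|\le\min\{1,1/(l|s|)\}.\tag{4}$$

**Lemma 7.** *As $A\to\infty$, there are polynomials $Z_A$ of degree $O(A\log A)$, with all zeros in $[-1,1]$ and $Z_A(0)=1$, such that $|Z_A(s)|\le(1+o(1))e^{-A|s|}$ uniformly on $[-1,1]$.*

*Proof.* Take $Z_A=\prod_{i=2}^IU_{3^i}^{\lceil9A/3^i\rceil}$ with $3^I\asymp A\log A$. All factors have modulus at most $1$. If $3^{1-i}\le|s|\le3^{2-i}$, the $i$th factor has modulus at most $e^{-A|s|}$. If $|s|<3^{1-I}$, then $A|s|=o(1)$. ∎

### 5.2. Interpolation with a Weight

Let $w$ be positive and continuous on a compact interval $J$ containing $x$. For $m\ge2$, put
$$\mathcal U_m(w)=\{\psi\in C^2(J):\ \psi''=wP,\ \deg P\le m-2\}.$$
This space has dimension $m+1$. By Rolle's theorem a nonzero member has at most $m$ zeros, where a zero with $\psi'=0$ counts twice. So interpolation problems with $m+1$ conditions at simple or double nodes have unique solutions. Write $\chi=\mathbf 1_{(-\infty,x]}$.

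**Lemma 8.** *Let $\Pi$ be a polynomial of degree $m$ whose zeros lie in $J$ and are at most double, with $\Pi(x)=1$. Let $\psi\in\mathcal U_m(w)$ have the same zeros and $\psi(x)=1$.*

*(i) We have $\psi=\rho\Pi$ with $\rho\ge0$. If $\log w$ is $L$-Lipschitz, then*
$$e^{-L|y-x|}\le\rho(y)\le e^{L|y-x|}.$$

*(ii) Suppose that $\Pi=Q^2$ has zeros on both sides of $x$. Let $\psi^\pm\in\mathcal U_m(w)$ agree with $\chi$ to first order at the zeros of $Q$, with $\psi^+(x)=1$ and $\psi^-(x)=0$. Then*
$$\Delta_w^+:=\psi^+-\chi\ge0,\qquad \Delta_w^-:=\chi-\psi^-\ge0,\qquad \Delta_w^++\Delta_w^-=\psi .$$

*(iii) In the setting of (ii), if $\log(w_1/w)$ has total variation at most $\delta$ on $J$, then $\Delta_{w_1}^\pm\le e^{3\delta}\Delta_w^\pm$.*

*Proof.* For $t_0<\dots<t_m$, write $u\prec t$ if $t_0<u_1<t_1<\dots<u_m<t_m$. Let $V$ be the Vandermonde product. Use a basis with $\psi_0=1$, $\psi_1=y$ and $\psi_{j+2}''=y^jw$. Subtracting consecutive rows, twice, gives
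$$D(t):=\det[\psi_j(t_i)]=\int_{u\prec t}\det[\psi_j'(u_i)]_{i,j\ge1}\,du=\int_{u\prec t}\int_{v\prec u}V(v)\prod_iw(v_i)\,dv\,du.\tag{5}$$
The interpolants change continuously when a double node is split in two. We may therefore work with a set $s$ of $m$ distinct nodes and pass to the limit. Let $y\notin s\cup\{x\}$.

(i) We use the Dixon–Anderson formula (Anderson, 1991). If $p$ is uniform on the probability simplex in $\mathbb R^{m+1}$, the ordered roots $u$ of $\sum_jp_j/(u-t_j)=0$ have density $m!\,V(u)/V(t)$ on $\{u\prec t\}$. Generate $v$ from $u$ in the same way, with independent weights. Then (5) becomes
$$D(t)=\frac{V(t)}{m!\,(m-1)!}\,\Phi(t),\qquad \Phi(t)=\mathbb E\prod_iw(v_i).$$
Since $p$ is exchangeable, $\Phi$ is symmetric in $t$. Cramer's rule gives
$$\psi(y)=\Pi(y)\,\frac{\Phi(s,y)}{\Phi(s,x)}.$$

The $u_i$ are the eigenvalues of the compression of $\operatorname{diag}(t)$ to the hyperplane orthogonal to $(\sqrt{p_j})_j$. So each $u_i$ is nondecreasing in each $t_j$, and $\sum_iu_i=\sum_j(1-p_j)t_j$. The same holds for $v$ as a function of $u$. Keep the random weights fixed and move one coordinate of $t$ from $x$ to $y$. All the $v_i$ move in the same direction, by at most $|y-x|$ in total. Thus $\prod_iw(v_i)$ changes by a factor between $e^{-L|y-x|}$ and $e^{L|y-x|}$.

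(ii) The error $|\psi^+(y)-\chi(y)|$ is the modulus of the determinant of $(\psi_0,\dots,\psi_m,\chi)$ at $s\cup\{x,y\}$, divided by $D(s\cup\{x\})$. Order the points and subtract consecutive rows. The last column then has one nonzero entry, which belongs to the gap immediately to the right of $x$.

Expand along that column. The result is the part of the integral (5) for $D(s\cup\{y\})$ in which the variable $u_i$ of the gap containing $x$ lies to the left of $x$. For $\psi^-$, the same computation with $\mathbf 1_{(-\infty,x)}$ gives the part in which it lies to the right. Hence $|\Delta_w^+|+|\Delta_w^-|=|\psi|$. By uniqueness, $\Delta_w^++\Delta_w^-=\psi$. In the limit of double nodes $\psi\ge0$, so both terms are nonnegative.

(iii) We have just written $|\Delta_w^\pm(y)|$ as a ratio of two integrals of $\prod_iw(v_i)$ against positive measures that do not depend on $w$. In both integrals $v_i\in[s_{i-1},s_{i+2}]$, where $s_1<\dots<s_m$ and $s_0,s_{m+1}$ are the endpoints of $J$. These intervals cover each gap at most three times. So $\sum_i\log(w_1/w)(v_i)$ varies by at most $3\delta$ over all configurations in the two integrals. ∎

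### 5.3. A Chebyshev–Markov–Stieltjes Inequality for Hazard Rates

For hazard rates $\lambda,\tilde\lambda$, put
$$\bar S=\int_0^1e^{-(1-t)\Lambda-t\tilde\Lambda}\,dt .$$
Then $0<\bar S\le1$ and
$$S-\tilde S=\bar S\,(\tilde\Lambda-\Lambda).\tag{6}$$
Moreover, $-(\log\bar S)'$ lies between $\lambda$ and $\tilde\lambda$ almost everywhere on $(0,\infty)$.

Assume (H3) and let $\tilde\lambda\in\mathcal H$ be arbitrary. Take nodes $y_1<\dots<y_k$ different from $x$, such that $0$ is a node and $y_k>x$. Let $m=2k$ and $R>\max_j|y_j|$, and put
$$\tau(y)=\left(\frac{\sin(y/R)}{y/R}\right)^{m+4},\qquad w=\bar S\tau .$$
If $\deg P\le m$, then $P\tau=O(|y|^{-4})$ at infinity, and its Fourier transform is supported in $[-T,T]$ with $T=(m+4)/R$.

**Lemma 9.** *There are unique polynomials $P^\pm$ of degree at most $m$ such that*
$$\psi^\pm(y)=\int_y^\infty(u-y)P^\pm(u)w(u)\,du$$
*agree with $\chi$ to first order at the nodes, with $\psi^+(x)=1$ and $\psi^-(x)=0$. Each $P^\pm$ has $m-2$ zeros in $(y_1,y_k)$ and two in $(y_k,\infty)$.*

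*Put $\epsilon^\pm=|\int P^\pm\tau\,(S-\tilde S)|$. In the IHR case,*
$$-\int(\chi-\psi^-)\,d\mu-\epsilon^-\le\tilde\lambda(x)-\lambda(x)\le\int(\psi^+-\chi)\,d\mu+\epsilon^+.\tag{7}$$
*In the DHR case the same bounds hold for $\lambda(x)-\tilde\lambda(x)$.*

*Proof.* A function $\psi$ of the stated form vanishes at $+\infty$ together with $\psi'$. Since $w>0$ almost everywhere, $P$ has a zero strictly between any two zeros of $\psi'$, including the one at infinity. With zero interpolation data, $\psi'$ has at least $m+1$ finite zeros, so $P=0$. This proves existence and uniqueness.

The derivative of $\psi^\pm$ vanishes at the $k$ nodes. It also vanishes inside $k-1$ of the $k$ gaps formed by the nodes and $x$, and somewhere beyond $y_k$. This gives the stated zeros of $P^\pm$. Call the last two $z<z'$. A zero of $\psi^\pm$ beyond $y_k$ would give $P^\pm$ one zero too many, so there is none.

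On a compact subinterval of $(-R,\min\{z,R\})$ that contains the nodes, $\psi^\pm$ is the interpolant of Lemma 8(ii) for the weight
$$w^\pm(y)=w(y)(1-y/z)(1-y/z').\tag{8}$$
It follows that $\psi^-\le\chi\le\psi^+$ on all of $[0,\infty)$.

Let $(\psi,P)$ be either pair. By (6), $\bar S\tilde\Lambda\le1+\Lambda$, so $\int_0^\infty|\psi''|(y+\tilde\Lambda)\,dy<\infty$. Also,
$$\tilde\lambda(y)=\tilde\lambda(x)+\int_{(0,\infty)}\big(\mathbf 1_{u\le y}-\chi(u)\big)\,d\tilde\lambda(u).$$
Since $\psi(0)=1$, two applications of Fubini's theorem give
$$\int_0^\infty\psi''\tilde\Lambda=-\int_0^\infty\psi'\tilde\lambda=\tilde\lambda(x)+\int_{(0,\infty)}(\psi-\chi)\,d\tilde\lambda .$$
Subtract the same identity for $\lambda$ and use (6):
$$\tilde\lambda(x)-\lambda(x)+\int(\psi-\chi)\,d\tilde\lambda-\int(\psi-\chi)\,d\lambda=\int P\tau\,(S-\tilde S).$$
The integral against $d\tilde\lambda$ has a known sign. Discarding it gives (7) and its DHR version. ∎

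**Proof of Theorem 4.** Take as nodes $0$, the jump points of $\lambda$, and $b_0+1$. The integrals against $\mu$ in (7) then vanish. Fix $R>b_0+1$ with $(m+4)/R\le T_0$.

Along any sequence $\tilde\lambda\in\mathcal B(\eta)$ with $\eta\to0$, Lemma 6(ii) gives $w\to S\tau$ pointwise, and $w\le\tau$. By dominated convergence, the matrix of the linear system defining $P^\pm$ converges to the invertible matrix obtained for $\tilde\lambda=\lambda$. So $\|P^\pm\tau\|_1$ is bounded, uniformly over $\mathcal B(\eta)$ for small $\eta$. Lemma 6(i) gives $\Omega(\eta)\le C\eta$, and (3) finishes the proof. ∎

### 5.4. The Upper Bound

We first replace a near-minimizer in the definition of $W$ by a polynomial whose zeros can serve as nodes. Put $L_n=N^{1-\theta/2}$, so that $L_n\log L_n=o(K)$.

**Lemma 10.** *Assume (H3), and let $\delta=n^{-1/2+\varepsilon}$ and $W=W(x,\delta)$. There are $b>b_0$ and, for large $n$, polynomials $Q$ of degree $k\asymp K$ with the following properties. All zeros of $Q$ are simple and lie in $(-b,b)$. One of them is $0$ and one exceeds $x$. Moreover, $Q(x)=1$ and*
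$$\int e^{L_n|y-x|}Q^2d\mu\le(1+o(1))W,\qquad \operatorname{lc}(Q)^2R^{2k}\le n^{1/2-\varepsilon/2}W.\tag{9}$$

*Proof. Step 1: bounding the degree.* We have $c\delta\le W\le C$. Take $Q_0$ attaining the infimum up to a factor $1+o(1)$, so that $\|Q_0\|^2\le2W/\delta$. By (1) and (2), deleting its terms of degree above $K$ changes it by $o(\sqrt W)$ on $[0,b_0]$. After renormalizing, we may assume $\deg Q_0\le K$. Then (1) gives
$$\max_{|z|\le2R}|Q_0(z)|\le\|Q_0\|\sum_{j\le K}\frac{(2R)^j}{(j!)^\theta}\le n^{o(1)}\|Q_0\|.$$

*Step 2: making the nearby zeros real.* Let $\beta=\varepsilon/100$. Factor $Q_0=Q_1Q_2$ with $Q_1(x)=Q_2(x)=1$, where $Q_2$ collects the zeros at distance more than $B/\beta$ from $x$. Jensen's formula on the circle $|z-x|=R$ gives
$$|\operatorname{lc}(Q_1)|R^{\deg Q_1}\le n^{o(1)}\|Q_0\|.$$
Hence $Q_1(R)^2\le n^{o(1)}W/\delta$.

For each zero $\zeta$ of $Q_1$ and real $y$, write $|y-\zeta|^2=(y-\operatorname{Re}\zeta)^2+(\operatorname{Im}\zeta)^2$, and expand the product. Terms that vanish at $x$ can be dropped. This shows that on $\mathbb R$ the polynomial $Q_1^2$ dominates a convex combination of squares $Q_3^2$, where $Q_3(x)=1$, $\deg Q_3\le K$, and all zeros of $Q_3$ are real and within $B/\beta$ of $x$. One of these satisfies
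$$\int Q_3^2Q_2^2\,d\mu+\delta n^{-\varepsilon/8}Q_3(R)^2\le(1+o(1))W.$$
In particular,
$$\operatorname{lc}(Q_3)^2R^{2\deg Q_3}\le n^{\varepsilon/8+o(1)}W/\delta.\tag{10}$$

*Step 3: replacing the distant zeros.* Put $s=(y-x)/B$, so that $|s|\le1/2$ on $[0,b_0]$. The factors of $Q_2$ have the form $1-\xi s$ with $|\xi|\le\beta$. Thus
$$\log|Q_2|\ge as-\beta Ks^2\qquad\text{for some }|a|\le\beta K.$$
Choose integers $j,j'\in[3\beta K,5\beta K]$ with $|j-j'-a|\le1$. Since $\log(1+s)\le s-s^2/3$ for $|s|\le1/2$, we have $(1+s)^j(1-s)^{j'}\le e^{|s|}|Q_2|$. Define
$$Q_4(y)=\frac yx\,(1+s)^j(1-s)^{j'}Z_{BL_n}(s).$$
By Lemma 7 and $y/x\le e^{|y-x|/x}$,
$$Q_4^2\le(1+o(1))\,e^{-L_n|y-x|}Q_2^2\qquad\text{on }[0,b_0].$$
Also $6\beta K\le\deg Q_4\le11\beta K$. Since $|Q_4|\le C^K$ on $[0,b_0]$, we have $|\operatorname{lc}(Q_4)|\le C^K$.

The polynomial $Q=Q_3Q_4$ satisfies the first bound in (9). By (1) and (10),
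$$\operatorname{lc}(Q)^2R^{2k}\le n^{22\beta+\varepsilon/8+o(1)}W/\delta,$$
which gives the second. Its zeros are real and bounded, and they include $0$ and $x+B$. An arbitrarily small perturbation that keeps one zero at $0$ makes them simple. ∎

**Proof of Theorem 2(a).** Take any sequence $\tilde\lambda\in\mathcal B(N/\sqrt n)$. Apply Lemma 9 with the zeros of $Q$ from Lemma 10 as nodes and with $R=N^\theta$. Put $J=[-b,b]$. On any fixed interval, $|(\log\tau)'|\le Cm/R^2$. Together with Lemma 6(ii), this gives $e^{-o(m)}\le w\le1$ on any fixed interval.

*Step 1: the zeros $z,z'$ tend to infinity.* Let $p$ be the monic polynomial formed from the other $m-2$ zeros of $P^\pm$. It is positive and increasing on $[y_k,\infty)$. The conditions at $y_k$ say that $P^\pm w$ is orthogonal to linear functions on $(y_k,\infty)$. Therefore
$$\int_{y_k}^\infty(y-z)(y-z')^2p(y)w(y)\,dy=0.$$
Suppose that $z\le M$ along a subsequence, where $M\ge b$ is fixed. The negative part of the integral is at most
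$$M^2p(M)\max_{0\le y\le M}(y-z')^2.$$
The positive part is at least
$$e^{-o(m)}p(M+1)\int_{M+1}^{M+2}(y-z')^2dy.$$
The maximum is at most a constant times the last integral, uniformly in $z'$. But $p(M+1)/p(M)\ge(1+1/(2M))^{m-2}$, a contradiction.

*Step 2: the main terms.* By Step 1 and Lemma 6(ii), the total variation of $\log(w^\pm/(S\tau))$ on $J$ tends to zero, where $w^\pm$ is given by (8). Lemma 8(iii) yields
$$\psi^+-\chi\le(1+o(1))\Delta^+_{S\tau},\qquad \chi-\psi^-\le(1+o(1))\Delta^-_{S\tau}\qquad\text{on }J.\tag{11}$$
The functions $\Delta^\pm_{S\tau}$ do not depend on $\tilde\lambda$. For large $n$, $\log(S\tau)$ is $L_n$-Lipschitz on $J$. Parts (i) and (ii) of Lemma 8 give
$$\Delta^+_{S\tau}+\Delta^-_{S\tau}\le e^{L_n|y-x|}Q^2.\tag{12}$$

*Step 3: the remainders.* Since $1\le\|Q\|_J\le C^K|\operatorname{lc}(Q)|$, (11) and (12) give $\|\psi^\pm\|_J\le C^K\operatorname{lc}(Q)^2$. By Markov's inequality, the polynomial $(\psi^\pm)''/w^\pm$ keeps its sign, and at least half its maximal modulus on $J$, on a subinterval of length $c/m^2$. Taking a second difference of $\psi^\pm$ there shows that this maximal modulus is at most $C^K\operatorname{lc}(Q)^2$.

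The coefficients of $P^\pm$ therefore satisfy a bound of the same form, and
$$\|P^\pm\tau\|_1\le C^K\operatorname{lc}(Q)^2R^{m+1}.$$
Under (H2), $T=(m+4)/R$ satisfies $T^\gamma=o(N)$. If $\theta=1$, then $T\to0$. In either case Lemma 6(i) and (9) give
$$\epsilon^\pm\le n^{-1/2+o(1)}\operatorname{lc}(Q)^2R^{2k}=o(W).$$

Now take two sequences in $\mathcal B(N/\sqrt n)$. Apply the upper inequality in (7) to one and the lower inequality to the other, and add. By (9), (11) and (12), their values at $x$ differ by at most $(1+o(1))W$. The sequences were arbitrary, so $\Omega(N/\sqrt n)\le(1+o(1))W$, and (3) finishes the proof. ∎

### 5.5. The Lower Bound

We use Karlin's representation theorem (Karlin and Studden, 1966, Chapter II). In a Chebyshev space of dimension $2k+1$ on a compact interval, every strictly positive function is the sum of two nonnegative members. One has $k$ distinct interior zeros. The other has $k-1$ distinct interior zeros and vanishes at both endpoints.

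**Lemma 11.** *Assume (H2) and fix $L>1$. There are constants $A,L'$ with the following property. Let $\lambda_1\in\mathcal H$, possibly depending on $n$, take values in $[1/L,L]$. Let $\mu_1$ be the restriction of $|d\lambda_1|$ to $(0,R]$, and put*
$$\Gamma_n=\inf\left\{\int e^{-L'|y-x|}Q^2d\mu_1:\ Q(x)=1,\ \deg Q\le AN\right\}.$$
*For i.i.d. lifetimes with hazard rate $\lambda_1$, every valid interval has length at least $\Gamma_n$ with probability at least $1-2\alpha-o(1)$.*

*Proof.* We construct a hazard rate that has a jump of size at least $\Gamma_n$ at $x$ and cannot be distinguished from $\lambda_1$. Put $k=\lfloor AN\rfloor-1$, $m=2k$ and $L'=L+1+1/x$.

Let $\mathcal K$ be the set of positive measures on $[0,R]$ with the same mass and first moment as $\mu_1$. It is convex and weakly compact. For $\nu\in\mathcal K$, put
$$\lambda_\nu(y)=\lambda_1(0+)\pm\nu[0,y]\quad(0<y\le R),\qquad \lambda_\nu(y)=\lambda_1(y)\quad(y>R),$$
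with the sign appropriate to $\mathcal H$. Then $\lambda_\nu\in\mathcal H$ takes values in $[1/L,L]$, and $S_\nu=S_1$ on $[R,\infty)$. Let $w_\nu$ be the function $\bar S$ for the pair $\lambda_1,\lambda_\nu$. Its logarithm is $L$-Lipschitz.

*Step 1: a linear problem for each $\nu$.* We claim that every nonnegative $\psi\in\mathcal U_m(w_\nu)$ on $[0,R]$ satisfies
$$\int\psi\,d\mu_1\ge\Gamma_n\psi(x).\tag{13}$$
By adding a small constant and applying Karlin's theorem, we may assume that $\psi$ has one of the two zero patterns above. If $\psi(x)=0$ there is nothing to prove, so let $\psi(x)=1$. Lemma 8(i) gives $\psi\ge e^{-L|y-x|}\Pi$, where
$$\Pi=Q^2\quad\text{or}\quad\Pi=hQ^2,\qquad h(y)=\frac{y(R-y)}{x(R-x)},\qquad Q(x)=1.$$
For large $n$ we have $0\le h\le e^{(1+1/x)|y-x|}$ on $[0,R]$, so $h\ge h^2e^{-(1+1/x)|y-x|}$. The polynomial $Q$ in the first case, and $hQ$ in the second, has degree at most $k+1$. This proves (13).

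The space $\mathcal U_m(w_\nu)$ contains $1$ and $y$. By (13) and the M. Riesz extension theorem, the functional $\psi\mapsto\int\psi\,d\mu_1-\Gamma_n\psi(x)$ is represented by a positive measure. Hence
$$\mathcal T(\nu)=\left\{\nu'\in\mathcal K:\ \nu'\{x\}\ge\Gamma_n,\ \int\psi\,d(\nu'-\mu_1)=0\text{ for all }\psi\in\mathcal U_m(w_\nu)\right\}$$
is nonempty.

*Step 2: a fixed point.* The sets $\mathcal T(\nu)$ are convex. The graph of $\mathcal T$ is closed, because weak convergence of $\nu$ implies uniform convergence of $w_\nu$, and $\nu'\mapsto\nu'\{x\}$ is upper semicontinuous. The Kakutani–Fan–Glicksberg theorem gives $\nu\in\mathcal T(\nu)$.

Put $\lambda_2=\lambda_\nu$. Integrating twice by parts and using (6), we obtain $\int_0^RP\,(S_1-S_2)=0$ whenever $\deg P\le m-2$. So $f_1-f_2$ is supported in $[0,R]$, and its moments of order less than $m$ vanish.

*Step 3: indistinguishability.* The transform of $f_1-f_2$ has modulus at most $2\min\{1,(R|t|)^m/m!\}$. This is at most $2e^{-m}$ when $|t|\le m/(e^2R)$, and $(m/R)^\gamma\ge A^\gamma N$. For $A$ large, (H2) and Fourier inversion therefore give $\|r*(f_1-f_2)\|_\infty\le n^{-5}$. The two observation laws have bounded first absolute moments. Splitting the integral at $|y|=n^2$ gives $\|r*(f_1-f_2)\|_1=O(n^{-2})$.

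Let $\lambda_3$ equal $\lambda_2(x-)$ on $[x,x+\eta_n)$ and $\lambda_2$ elsewhere. If $\eta_n$ is small enough, the laws of the sample under $\lambda_1,\lambda_2,\lambda_3$ are within $o(1)$ in total variation. Under $\lambda_1$, a valid interval thus contains both $\lambda_2(x)$ and $\lambda_3(x)$ with probability at least $1-2\alpha-o(1)$. These two values differ by at least $\Gamma_n$. ∎

**Proof of Theorem 2(b).** Let $\delta=n^{-1/2-\varepsilon/2}$. Put $\lambda_1=\lambda+\delta\min(y,R)$ in the IHR case and $\lambda_1=\lambda+\delta(R-y)_+$ in the DHR case. The Kullback–Leibler divergence between the lifetime laws is
$$\int_0^\infty S\Big(\lambda\log\frac{\lambda}{\lambda_1}-\lambda+\lambda_1\Big)\le\int_0^\infty S\,\frac{(\lambda_1-\lambda)^2}{\lambda_1}\le C\delta^2R^2=o(1/n).$$
So $\Gamma_n$ in Lemma 11, with $\mu_1=\mu+\delta\mathbf 1_{[0,R]}\,dy$, is a lower bound at $\lambda$. It remains to compare $\Gamma_n$ with $W$.

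We have $0<\Gamma_n\le C$. Let $Q$ attain $\Gamma_n$. Since $R=o(N)$, Nikolskii's inequality gives $\|Q\|_{[0,R]}^2\le n^{o(1)}\Gamma_n/\delta$. Put $Q_1(y)=Q(y)Z_{\log N}((y-x)/B)$. By Lemma 7,
$$\int Q_1^2d\mu\le(1+o(1))\Gamma_n,\qquad \|Q_1\|_{[0,R]}^2\le n^{o(1)}\Gamma_n/\delta .$$
Now $\deg Q_1=O(N)$ and $K^\theta=o(R)$. The Bernstein–Walsh inequality bounds $|Q_1|$ on the disk $|z|\le K^\theta$ by $M=n^{o(1)}\sqrt{\Gamma_n/\delta}$. So the $j$th coefficient of $Q_1$ has modulus at most $MK^{-\theta j}$.

Let $Q_2$ be the truncation of $Q_1$ at degree $K$. By (1), the two differ on $[0,b_0]$ by at most $Mn^{-1+o(1)}=o(\sqrt{\Gamma_n})$. Also $\|Q_2\|^2\le(K+1)M^2$, so $n^{-1/2-\varepsilon}\|Q_2\|^2=o(\Gamma_n)$. Using $Q_2/Q_2(x)$ in the definition of $W$ gives
$$W(x,n^{-1/2-\varepsilon})\le(1+o(1))\Gamma_n.\qquad∎$$

### 5.6. Evaluation of the Christoffel Function

**Proof of Corollary 3.** In (i) and (ii), $\mu$ is regular in the sense of Stahl and Totik (1992, Chapters 3 and 4). Consequently $\|Q\|_E^2\le e^{o(k)}\int Q^2d\mu$ for $\deg Q\le k$. It follows that $\mathcal C_k(x)\ge c^k$, and that
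$$\mathcal C_k(x)^{1/k}\to e^{-2g_E(x)}\qquad(x\notin E).$$
For a regular measure with a continuous positive density near $x$, the theorem of Totik (2000) and Simon (2008) states that $k\,\mathcal C_k(x)$ converges to that density divided by $\omega_E(x)$. In case (i), therefore,
$$k\,\mathcal C_k(x)\to|\lambda'(x)|/\omega_E(x).$$

Fix a small $\beta>0$, and let $k_\pm$ be the integer part of $(1\pm\beta)sN/(2\theta\log N)$. The minimizer for $\mathcal C_{k_-}(x)$ has coefficients at most $C^{k_-}$, so its penalty $n^{-s}\|Q\|^2$ is at most $n^{-s\beta+o(1)}$. Conversely, a near-minimizer for $W(x,n^{-s})$ has $\|Q\|^2\le Cn^s$. By (2), truncating it at degree $k_+$ changes it on $[0,b_0]$ by at most $n^{-s\beta/2+o(1)}$. Since $\mathcal C_{k_\pm}(x)\ge n^{-o(1)}$, we obtain
$$(1-o(1))\,\mathcal C_{k_+}(x)\le W(x,n^{-s})\le(1+o(1))\,\mathcal C_{k_-}(x).$$
Letting $\beta\to0$ proves (i) and (ii).

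For (iii), put $y_j=j^{-p}$. The polynomial $\prod_{j\le k}(y-y_j)/(x-y_j)$ shows that
$$W(x,\delta)\le C^k\big(k^{-2pk}+\delta k^{2\theta k}\big).$$
Conversely, let $Q(x)=1$. By (2), the divided difference of $Q$ at $x,y_1,\dots,y_k$ has modulus at most $C^kk^{-\theta k}\|Q\|$. For $i,j\le k$ we have $|y_i-y_j|\ge p|i-j|k^{-p-1}$, and so $\prod_{i\le k,\,i\ne j}|y_i-y_j|\ge c^kk^{-pk}$. Solving the explicit formula for the divided difference for $Q(x)$ gives
$$1\le C^k\Big(k^{pk}\|Q\|_{L^2(\mu)}+k^{-\theta k}\|Q\|\Big).$$
Choose $k$ with $k^{2(p+\theta)k}=\delta^{-1+o(1)}$. The two bounds give $W(x,\delta)=\delta^{p/(p+\theta)+o(1)}$. ∎

### 5.7. Hazard Rates That Need Not Level Off

**Proof of Theorem 5.** Note that $h_n=\sqrt R/N$.

(a) Let $k=\lceil\beta N\rceil$ for a small constant $\beta$. For $x'>0$ near $x$, an odd $l$ and an even $j$ with $lj\le2k$, define
$$Q(y)=U_l\Big(\frac{\sqrt y-\sqrt{x'}}{2\sqrt R}\Big)^j+U_l\Big(\frac{\sqrt y+\sqrt{x'}}{2\sqrt R}\Big)^j.$$
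This is a polynomial in $y$ of degree at most $k$. Put $\sigma=2\sqrt R/l$, which will be bounded. By (4), on $[0,R]$,
$$0\le Q(y)\le2\min\Big\{1,\frac{\sigma}{|\sqrt y-\sqrt{x'}|}\Big\}^j,\qquad Q(y)\ge\tfrac12\ \text{ if }|y-x'|\le c\sigma/j.\tag{14}$$
Let
$$\tau(y)=\left(\frac{\sin(8(y-x')/R)}{8(y-x')/R}\right)^{2k+4},\qquad q(y)=(y-x)Q(y)^2\tau(y).$$
The Bernstein–Walsh inequality gives $|Q(y)|\le2(4y/R)^k$ for $y\ge R$, and $|Q(y)|\le2(2+4|y|/R)^k$ for $y\le0$. Hence $Q^2\tau\le Ce^{-ck}(R/y)^4$ for $y\ge R$, and $\|q\|_1\le C^kR^2$.

The transform of $q$ is supported in $[-T,T]$ with $T\le17\beta N^{1-\theta}$, and Bernstein's inequality gives $\|q'\|_1\le T\|q\|_1$. If $\beta$ is small enough, Lemma 6(i) applied to $q$ and $q'$ shows that every $\tilde\lambda\in\mathcal B(N/\sqrt n)$ satisfies
$$\Big|\int q\,(S-\tilde S)\Big|+\Big|\int q\,(f-\tilde f)\Big|\le n^{-1/4}.$$
By monotonicity, $\pm\int_0^\infty q\,(\tilde f-\tilde\lambda(x)\tilde S)\ge0$, with the plus sign in the IHR case. Consequently,
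$$\pm\big(\tilde\lambda(x)-\lambda(x)\big)\int_0^\infty qS\le\int_0^\infty|q|\,S\,|\lambda-\lambda(x)|+n^{-1/4}\big(1+\tilde\lambda(x)\big).\tag{15}$$
Away from $x$ we use the bound $S|\lambda-\lambda(x)|\le f+\lambda(x)$.

If $\lambda$ is Lipschitz near $x$, take $j=4$ and $l\asymp k$, so that $\sigma\asymp h_n$. By (14),
$$\int_0^\infty Q^2\tau S\asymp h_n,\qquad \int_0^\infty|y-x'|^iQ^2\tau\le Ch_n^{i+1}\quad(i=1,2).$$
Take $x'=x+C_1h_n$ and then $x'=x-C_1h_n$, with $C_1$ large. The integral $\int_0^\infty qS$ has the sign of $x'-x$ and modulus at least $h_n^2$. The integral on the right of (15) is $O(h_n^3)$. Hence $|\tilde\lambda(x)-\lambda(x)|\le Ch_n$.

If $\lambda$ is constant on $[x-2u,x+2u]\subset(0,\infty)$, take $x'=x+u$ and then $x'=x-u$. Choose $l\asymp\sqrt R$ so that $\sigma$ is a sufficiently small constant, and $j\asymp k/l\asymp1/h_n$. Then $Q\le2e^{-j}$ on $[0,R]$ when $|y-x'|\ge u/2$. So $\int_0^\infty qS$ has the sign of $x'-x$ and modulus at least $c/j$, while the integral on the right of (15) is at most $e^{-c/h_n}$. Hence $|\tilde\lambda(x)-\lambda(x)|\le e^{-c/h_n}$ with a smaller $c$. In both cases (3) finishes the proof.

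(b) Apply Lemma 11 with $\lambda_1=\lambda$. For any $C$, the polynomial $(1-y/R)^{\lceil CR\rceil}$ is at most $e^{-Cy}$ on $[0,R]$ and is bounded below at $x$. Multiplying $Q$ by such a polynomial absorbs the exponential weights and gives
$$\Gamma_n\ge c\inf\left\{\int_{y_0}^RQ^2dy:\ Q(x)=1,\ \deg Q\le CN\right\}.$$
By the Nikolskii and Bernstein–Walsh inequalities, this is at least $e^{-CN/\sqrt R}=e^{-C/h_n}$.

If $y_0<x$, use instead the classical lower bound $c\sqrt{1-t^2}/k$ for the Christoffel function of degree $k$ of Lebesgue measure on $[-1,1]$. After rescaling, it gives
$$\Gamma_n\ge \frac{c\sqrt{(x-y_0)(R-x)}}{N}\ge c\,h_n.\qquad∎$$

## References

Anderson, G. W. (1991). A short proof of Selberg's generalized beta formula. *Forum Math.* 3.

Anevski, D. (2026). Deconvolution under monotonicity assumptions for dependent data. arXiv:2612.04569.

Barlow, R. E. and Marshall, A. W. (1964). Bounds for distributions with monotone hazard rate, I and II. *Ann. Math. Statist.* 35.

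Benjrada, M. E. (2025). Hazard rate for associated data in deconvolution problems: asymptotic normality. arXiv:2503.14759.

Benjrada, M. E., Durot, C. and Lando, T. (2026). Inference for concave distribution functions under measurement error. arXiv:2601.04906.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.

Carroll, R. J., Delaigle, A. and Hall, P. (2011). Testing and estimating shape-constrained nonparametric density and regression in the presence of measurement error. *J. Amer. Statist. Assoc.* 106.

Comte, F., Samson, A. and Stirnemann, J. (2018). Hazard estimation with censoring and measurement error: application to length of pregnancy. *TEST* 27.

de Castro, Y. and Gamboa, F. (2012). Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.* 395.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

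Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* 38.

Eskenazis, A., Nayar, P. and Tkocz, T. (2018). Sharp comparison of moments and the log-concave moment problem. *Adv. Math.* 334.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Hengartner, N. W. and Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.* 23.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.

Ivanov, K. G. and Totik, V. (1990). Fast decreasing polynomials. *Constr. Approx.* 6.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Masry, E. (2003). Deconvolving multivariate kernel density estimates from contaminated associated observations. *IEEE Trans. Inform. Theory* 49.

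Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* 16.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74.

Simon, B. (2008). Two extensions of Lubinsky's universality theorem. *J. Anal. Math.* 105.

Stahl, H. and Totik, V. (1992). *General Orthogonal Polynomials*. Cambridge University Press.

Totik, V. (2000). Asymptotics for Christoffel functions for general measures on the real line. *J. Anal. Math.* 81.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
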